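\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{co}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{assumptionA}{Assumption A}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A Short Proof of the Whitmeyer--Zhang Screening Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We simplify the proof of Whitmeyer and Zhang's theorem: if learning yields a uniform gain at uniformly bounded cost at the least favorable priors, then some falsification contract is acceptable to every risk-neutral expert and is rejected by a charlatan under some prior. We also show that their assumption is necessary for a contract of this form to screen.
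\end{abstract}

\section{Introduction}

Why would a forecaster who can learn take a bet that one who cannot learn turns down? \citet{wz} answer this question in a model with finitely many outcomes and a risk-neutral forecaster, Bob. A principal, Alice, pays him \(u\). He names an outcome and owes her \(d\) if it occurs. Call the probability that he owes this penalty his \emph{risk}, and let \(\alpha\) be the highest risk that any prior can leave him with. An expert can buy information to lower his risk, and a charlatan cannot.

Their main theorem assumes that every expert whose risk is within \(\eta\) of \(\alpha\) can lower it by at least \(\varepsilon\) at a cost of at most \(K\), where \(\varepsilon,\eta>0\) and \(K<\infty\) are common to all experts. It concludes that some contract \((u,d)\) \emph{screens charlatans}: every expert is willing to accept it, and a charlatan with some prior strictly prefers not to.

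Their proof is already short, so any saving is modest in absolute terms. They show by contradiction that \(\alpha>0\), pick a penalty, pick a discount \(\delta\) subject to three upper bounds, and compute the payoffs of two groups of experts. We instead observe, before any contract is chosen, that all experts can reach one common risk level \(p<\alpha\) at a cost of at most \(K\). For large \(d\), the line \(d\alpha\) lies above the line \(dp+K\), and any payment between them screens. This leaves one participation constraint, no \(\delta\), and no separate argument that \(\alpha>0\).

Working with the level of risk also gives a converse: if any contract \((u,d)\) screens, their assumption holds. The proof of the theorem does not use this converse.

\subsection{Related Literature}

The problem comes from the literature on testing strategic forecasters, surveyed by \citet{survey}. \citet{os07} show that a contract accepted by an informed forecaster is also accepted by an uninformed one. The contract \((u,d)\) is a simple case of the falsification contracts of \citet{os11}. \citet{bblr} obtain screening by restricting the possible distributions of the outcome.

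The closest paper is \citet{wz}, whose proof is the only earlier one we know. The model and the theorem are theirs. So are the two ideas that we keep: only experts with high risk need to learn, and a large penalty outweighs a bounded cost. In an extension (their footnote 9), they also choose \(u\) from an interval, whose lower end is the maximum of three terms. Our contribution is to replace those terms by one bound that is automatically nonnegative. Placing a payment between the losses of two types is a familiar device; \citet{br}, for instance, use it with two competing forecasters.

\section{Model and Results}

We use the model of \citet{wz}. The outcome lies in \(\Omega=\{\omega_1,\ldots,\omega_n\}\), \(n\geq2\), and is drawn from an unknown \emph{model} \(\tau\) in a closed set \(T\subseteq\Delta(\Omega)\) with at least two elements. A prior \(Q\in\Delta(T)\) predicts the outcome distribution \(\mu(Q)\coloneqq\int_T\tau\dd Q(\tau)\). Alice sees neither Bob's prior nor his type.

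A \emph{charlatan} may have any prior and cannot learn. An \emph{expert} may have any nondegenerate prior, meaning any prior other than a point mass; such priors exist because \(|T|\geq2\). After accepting a contract, an expert either reports at once, at no cost, or first runs an experiment \(E\) from a set \(\mathcal E\), at cost \(C(E,Q)\in[0,\infty]\). The experiment produces a signal \(s\) whose law depends on \(\tau\) and which is independent of the outcome given \(\tau\). Write \(\mu^s\) for the expert's posterior prediction of the outcome.

A contract \((u,d)\), with \(u>0\) and \(d>0\), pays Bob \(u\) and charges him \(d\) if the outcome he names occurs. Bob is risk neutral and gets zero by rejecting. If he accepts, he does best to name a least likely outcome, so his risk without and with an experiment is
\[
r(Q)\coloneqq\min_i\mu_i(Q)
\qquad\text{and}\qquad
r(E,Q)\coloneqq\mathbb E\Big[\min_i\mu^s_i\Big],
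\]
where the expectation is over the signal under \(Q\). Both numbers are nonnegative, and his payoffs in the two cases are
\[
u-d\,r(Q)\qquad\text{and}\qquad u-d\,r(E,Q)-C(E,Q).
\]

\begin{definition}
The contract \((u,d)\) \emph{screens charlatans} if each expert has a way to earn at least zero under it, and \(u-d\,r(P)<0\) for some charlatan prior \(P\in\Delta(T)\).
\end{definition}

The predictions \(\mu(Q)\), \(Q\in\Delta(T)\), make up the compact set \(\conv(T)\). Thus the highest risk is attained:
\[
\alpha\coloneqq\max_{\mu\in\conv(T)}\min_i\mu_i=\max_{Q\in\Delta(T)}r(Q).
\]
The hypothesis of the theorem is the following.\footnote{In the notation of \citet{wz}, \(\alpha\) is \(\alpha(T)\), the difference \(r(Q)-r(E,Q)\) is \(Y(E,Q)\), and the priors with \(r(Q)\geq\alpha-\eta\) form the set \(\mathcal H_\eta(T)\).}

\begin{assumptionA}
For some constants \(\varepsilon,\eta>0\) and \(K\in[0,\infty)\), each nondegenerate prior \(Q\) with \(r(Q)\geq\alpha-\eta\) admits an experiment \(E_Q\in\mathcal E\) such that
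\[
r(E_Q,Q)\leq r(Q)-\varepsilon\qquad\text{and}\qquad C(E_Q,Q)\leq K.
\]
\end{assumptionA}

\subsection{Limits of Falsification Contracts}

For contracts of the form \((u,d)\), Assumption A cannot be weakened.

\begin{proposition}\label{converse}
If some contract \((u,d)\) screens charlatans, then Assumption A holds.
\end{proposition}

\begin{proof}
Some charlatan rejects, so \(u/d<\alpha\). Put \(\varepsilon=\eta=(\alpha-u/d)/2\) and \(K=u\). An expert with \(r(Q)\geq\alpha-\eta=u/d+\varepsilon\) loses money unless he learns. He therefore has an experiment \(E_Q\) with \(d\,r(E_Q,Q)+C(E_Q,Q)\leq u\). Both terms on the left are nonnegative, so \(C(E_Q,Q)\leq K\) and \(r(E_Q,Q)\leq u/d\leq r(Q)-\varepsilon\).
\end{proof}

The proposition makes no claim about contracts of other forms.

\subsection{Risk and Screening}

The pilot-study example of \citet{wz} suggests the argument. There are two outcomes and two models, each of which gives probability \(3/4\) to a different outcome, so \(\alpha=1/2\). The experiment is an independent draw from the true model; suppose it costs at most \(K\) at every prior. Whatever his prior, an expert who names the outcome that was not drawn owes the penalty with probability \(3/8\). Hence \((u,d)\) screens whenever \(3d/8+K<u<d/2\). In general, Assumption A supplies a number to play the part of \(3/8\).

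\begin{theorem}[\citealp{wz}]\label{main}
Under Assumption A, some contract \((u,d)\) screens charlatans.
\end{theorem}

\begin{proof}
Let \(p\coloneqq\alpha-\min\{\varepsilon,\eta\}\). Every expert can hold his risk to \(p\) or less at a cost of at most \(K\): either \(r(Q)<\alpha-\eta\) already, or \(E_Q\) brings his risk to at most \(\alpha-\varepsilon\). Risks are nonnegative, so \(0\leq p<\alpha\), and for large \(d>0\) we can choose \(u\) with
\begin{equation}\label{sandwich}
0\leq dp+K<u<d\alpha.
\end{equation}
Then every expert can earn at least \(u-dp-K>0\), while a charlatan with \(r(P)=\alpha\) earns \(u-d\alpha<0\).
\end{proof}

The two groups of experts appear only in the bound on risk, where no money is involved. After that, Alice treats every expert as if he had risk \(p\) and cost \(K\). Because \(p\) bounds a probability, covering this expert's loss automatically makes \(u\) positive. In \citet{wz}, positivity of \(u\) is the job of the preliminary argument that \(\alpha>0\) and of one of the three bounds on \(\delta\).

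Nothing is lost, as far as existence is concerned, by treating all experts alike. The proof of Theorem~\ref{main} and Proposition~\ref{converse} together show that three conditions are equivalent: Assumption A holds; all experts can reach a common risk level below \(\alpha\) at a commonly bounded cost; some contract \((u,d)\) screens charlatans.

\subsection{Discussion}

The extensions of the theorem noted by \citet{wz} follow in the same way. Assumption A is in force throughout.

\paragraph{The size of the penalty.}
Condition \eqref{sandwich} requires \(d>K/\min\{\varepsilon,\eta\}\), whereas their construction allows any \(d>K/\varepsilon\). The difference arises because we budget \(K\) even for experts who do not learn. If penalties are capped, one can keep the two groups apart, as they do. Each expert can hold his expected penalty plus cost to
\[
L\coloneqq\max\{d(\alpha-\eta),\ d(\alpha-\varepsilon)+K\},
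\]
so \(L\geq0\). If \(d>K/\varepsilon\), then \(L<d\alpha\), and every \(u\in(L,d\alpha)\) screens.

\paragraph{Learning by the charlatan.}
Suppose that, at some prior with risk \(\alpha\), the charlatan can lower his risk by at most \(\gamma\), at nonnegative cost, where \(0\leq\gamma<\min\{\varepsilon,\eta\}\). Then \(p<\alpha-\gamma\), and the proof applies with \(d(\alpha-\gamma)\) on the right of \eqref{sandwich}. The further condition \(\gamma<\alpha\) imposed by \citet{wz} holds automatically, since \(p\geq0\).

\paragraph{Other information technologies.}
Condition \eqref{sandwich} depends on \((\mathcal E,C)\) only through \((\varepsilon,\eta,K)\), so one contract serves all technologies that satisfy Assumption A with the same constants. The proof also makes no use of the conditional independence of signal and outcome. It applies to signals that bear directly on the outcome, provided \(\mu^s\) denotes the posterior distribution of the outcome.

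\section{Conclusion}

Under Assumption A, experts can reach a common risk level below that of the worst-placed charlatan, at a bounded cost. A large enough penalty turns this gap in risk into a gap in expected loss, and any payment inside that gap screens. Without Assumption A, no contract of the form \((u,d)\) does.

\end{document}
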